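# Exact Step-Size Threshold for Mixed-Timescale Differential Coding in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-timescale differential coding (MTDC) lowers the downlink cost of federated learning by sending two levels of quantized differential updates between full-model broadcasts. A device that misses an update keeps training on an old model. For $L$-smooth, $\mu$-strongly convex losses, the existing analysis requires a step size proportional to $\mu/L^2$ and leaves an error floor. We show that there is no floor, and we determine the largest admissible step size. Let $N$ be the full-model period, and let $V$ be an explicit measure of the quantization noise in one period. The iterates converge for all losses, quantizers and decoding failures if and only if $\eta<2N/[L(N^2+V)]$. We prove this for quantizers of any precision when $N\ge22$ and $N$ spans at least seven first-level periods, and for single-level coding when $N\ge5$. If the first-level quantizer has relative variance below one, it holds for all but finitely many periodic schedules. In these cases we also obtain the best worst-case rate, including its leading constant. For every other periodic schedule, the threshold is determined within a factor of four.

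## I. Introduction

In federated learning (FL), a server sends the global model to a set of devices in every iteration [2]. Consecutive models are close, so it is cheaper to send their quantized difference [3]. Over a wireless downlink, however, one lost difference makes all later ones useless. Hu, Chen and Larsson [1] introduced mixed-timescale differential coding (MTDC) to limit this damage. It inserts a second kind of differential update, coded against an older reference. Their main theorem gives convergence to a neighborhood of the optimum whose size grows with the data heterogeneity. With condition number $\kappa=L/\mu$ and age limit $a_{\lim}$, their bound needs at least of order $\kappa^2a_{\lim}^3$ iterations to shrink the initial error by a constant factor.

Without quantization, the MTDC recursion is an incremental aggregated gradient method. This method converges linearly [4], and it needs $O(\kappa\tau\log(1/\varepsilon))$ iterations under delays of at most $\tau$ [5], [6]. Step sizes adapted to the actual delays are studied in [7].

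The closest result with quantization is due to Khirirat, Feyzmahdavian and Johansson [8, Th. 4.5]. They apply one unbiased quantizer, of relative variance $\sigma$, to the aggregated stale gradient, which corresponds to single-level differential coding. They already obtain convergence without a floor, but for $\eta<\min\{\mu/(\sqrt{1+\sigma}\,\tau L^2),1/((1+\sigma)L)\}$ and with a complexity quadratic in both $\kappa$ and $\tau$. When all devices share one fixed delay, the costs of delay and relative noise are known to add, up to constant factors [9], [10]. A recent analysis of coded model broadcast [11] treats the downlink distortion as an additional error term. None of these works covers two-level coding or identifies the step size at which convergence is lost under both quantization and staleness.

### A. Contributions

We keep the algorithm and the setting of [1, Th. 1] and strengthen its conclusion in three ways.

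- For every broadcast schedule, we prove linear convergence to the exact minimizer under a step-size condition that involves neither $\mu$ nor the heterogeneity. We also prove a converse (Theorem 1).
- For the periodic schedules listed in the abstract, we show that the converse is attained. Losing every differential update is then the worst case for stability. We also determine the optimal worst-case rate as $\kappa\to\infty$ (Theorem 2).
- In terms of the age limit, we obtain the rate $(1-\eta\mu/2)^t$, without a floor, on a step-size range that contains the range of [1] (Proposition 1).

## II. System Model

There are $K$ devices with local losses $F_k$ on $\mathbb R^d$ and weights $w_k\ge0$ that sum to one. The global loss is $F=\sum_kw_kF_k$, with minimizer $\boldsymbol\theta^*$. As in the analysis of [1], every device takes one exact gradient step per iteration, and the uplink is noiseless. We count iterations from $0$, and the initial model is deterministic.

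### A. Server-Side Operations

The iterations are partitioned into $\mathcal T_0$ (full model), $\mathcal T_1$ (first-level update) and $\mathcal T_2$ (second-level update), with $0\in\mathcal T_0$. Let $\tilde{\boldsymbol\theta}(t)$ be the reconstructed model, and let $a_k^{(t)}$ be the age of the model held by device $k$. The server computes

$$\boldsymbol\theta(t+1)=\tilde{\boldsymbol\theta}(t)-\eta\sum_kw_k\nabla F_k\big(\tilde{\boldsymbol\theta}(t-a_k^{(t)})\big),\tag{1}$$

$$\tilde{\boldsymbol\theta}(t)=\begin{cases}Q_0(\boldsymbol\theta(t)),&t\in\mathcal T_0,\\ \tilde{\boldsymbol\theta}(r_t)+Q_i\big(\boldsymbol\theta(t)-\tilde{\boldsymbol\theta}(r_t)\big),&t\in\mathcal T_i,\ i=1,2,\end{cases}\tag{2}$$

and broadcasts the quantizer output. Here $\eta>0$ is the step size. For $t\in\mathcal T_2$, the reference time is $r_t=t-1$. For $t\in\mathcal T_1$, it is the latest earlier time in $\mathcal T_0\cup\mathcal T_1$.

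A *frame* runs from one full-model broadcast to the next. When we study one frame, we label its times $0,\dots,N$. The times in $\mathcal T_1$ cut $[0,N)$ into $J$ *blocks* of lengths $m_1,\dots,m_J$, each starting at a time in $\mathcal T_0\cup\mathcal T_1$.

### B. Device-Side Operations

Device $k$ obtains $\tilde{\boldsymbol\theta}(t)$ if it decodes the broadcast and, when $t\notin\mathcal T_0$, has previously obtained $\tilde{\boldsymbol\theta}(r_t)$. Its age is then zero. Otherwise it keeps its model, and its age grows by one.

A *holding interval* of a device is a maximal interval $[s,s')$ during which it uses the model of time $s$. After missing a second-level update, a device cannot recover before the current block ends. After missing a first-level update, it cannot recover before time $N$. Every holding interval therefore belongs to the set $\mathcal H$ of intervals $[s,s')\subseteq[0,N)$ for which $s'=s+1$, or $s'$ is the end of the block containing $s$, or $s'=N$.

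## III. Convergence Analysis

**Assumption 1.** Each $F_k$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.

**Assumption 2.** Full-model broadcasts reach all devices, and $Q_0$ is the identity.

**Assumption 3.** For $i=1,2$, each use of $Q_i$ draws fresh randomness, and

$$\mathbb E[Q_i(\boldsymbol v)]=\boldsymbol v,\qquad\mathbb E\|Q_i(\boldsymbol v)-\boldsymbol v\|^2\le\sigma_i\|\boldsymbol v\|^2.\tag{3}$$

The broadcast types and the decoding outcomes are independent of this randomness.

The last sentence makes explicit the channel model of [1], in which a failure probability depends only on the device, the time and the broadcast type. Failures may be arbitrarily correlated across devices and over time. The types may be chosen from the ages, as in the age-aware scheme of [1]. We condition throughout on the types and the outcomes, and write

$$D_t=\mathbb E\|\tilde{\boldsymbol\theta}(t)-\boldsymbol\theta^*\|^2.$$

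For comparison, [1, Th. 1] assumes

$$\eta<\frac{\mu}{2L^2\big[2+\hat\sigma a_{\lim}+4\hat\sigma a_{\lim}^2(\sqrt\zeta+2)\big]},\tag{4}$$

where $\zeta$ measures heterogeneity and $\hat\sigma=\sqrt{\sigma_2}+(\sigma_2+1)\max(\sigma_1,\sqrt{\sigma_1},2)$. It gives one factor $1-\eta\mu/2$ per $3a_{\lim}+1$ iterations, and a floor that is positive whenever $\zeta>0$. If a device can miss all differential updates of a frame, then $a_{\lim}\ge N-1$.

To state our results, we assign a noise weight to each time $t$ in block $j$. With $\chi_t=0$ at the last time of a block and $\chi_t=1$ otherwise, let

$$c_t=\begin{cases}\sigma_1m_j+(1+\sigma_1)\sigma_2\chi_t,&j<J,\\ \sigma_2\chi_t,&j=J.\end{cases}\tag{5}$$

Define

$$V=\sum_{t=0}^{N-1}c_t=\sigma_2(N-J)+\sigma_1\sum_{j<J}\big[m_j^2+\sigma_2(m_j-1)\big],\qquad\Lambda=N+\frac VN.\tag{6}$$

With $n_t=2(N-t)-1+c_t$, also define

$$\bar\Lambda=\max_{[s,s')\in\mathcal H}\ \frac1{s'-s}\sum_{t=s}^{s'-1}\frac{(n_t-N+s')^2}{n_t}.\tag{7}$$

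The interval $[0,N)$ contributes exactly $\Lambda$. Expanding the square and using $n_t\ge2(N-s')$ for $t<s'$ gives

$$\Lambda\le\bar\Lambda\le N+\max_{[s,s')\in\mathcal H}\Big\{\frac{\sum_{t=s}^{s'-1}c_t}{s'-s}-s-\frac{N-s'}2\Big\}\le N+\max_tc_t.\tag{8}$$

Finally, for $\Gamma>0$, let

$$\delta(\Gamma)=\min_{\lambda\in\{\mu,L\}}\frac{N\eta\lambda(2-\eta\lambda\Gamma)}{(1+N\eta\lambda)^2}.\tag{9}$$

**Theorem 1.** *Let Assumptions 1–3 hold, and consider any frame.*

*(a) If $\eta<2/(L\bar\Lambda)$, then $\delta(\bar\Lambda)>0$ and, for all decoding outcomes,*

$$D_N\le\big(1-\delta(\bar\Lambda)\big)D_0.\tag{10}$$

*Moreover, $D_t\le3D_0$ for $0\le t\le N$ whenever $\eta\le2/(L\Lambda)$.*

*(b) Let $F_k(\boldsymbol\theta)=\frac\lambda2\|\boldsymbol\theta-\boldsymbol\theta_k^*\|^2$ with $\lambda\in[\mu,L]$, let (3) hold with equality, and let all differential updates be lost. Then*

$$D_N=\big[1-N\eta\lambda(2-\eta\lambda\Lambda)\big]D_0.\tag{11}$$

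*In particular, for $\lambda=L$ and $\eta\ge2/(L\Lambda)$, the error does not decrease.*

The proof is in Appendix A.

**Remark 1.** The heterogeneity plays no role. The quantizers act on aggregated updates, in which the vectors $\nabla F_k(\boldsymbol\theta^*)$ cancel whatever the ages are.

**Remark 2.** The converse concerns the class of quantizers defined by (3). Equality holds, for example, for $Q_i(\boldsymbol v)=(1\pm\sqrt{\sigma_i})\boldsymbol v$ with a uniform random sign. A particular quantizer may tolerate a larger step size. The age pattern in part (b) appears, without quantization, in [7, Example 1].

**Remark 3.** Put $\omega_n=(1+\sigma_1)\sigma_2+\sigma_1n$, and suppose only that all frames have length at most $N$, where $N\ge3$. By (8) and (10), every $\eta<2/[L(N+\omega_{N-1})]$ gives linear convergence. This range cannot be enlarged by more than the factor $N/(N-2)$, because the block lengths $(N-1,1)$ give $V\ge(N-2)\omega_{N-1}$.

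We next close the gap between $\Lambda$ and $\bar\Lambda$ for periodic schedules. In MTDC-$(N,m)$, every frame consists of $J=N/m$ blocks of length $m$. The case $J=1$ is single-level differential coding. We set $\sigma_1=0$ if $J=1$ and $\sigma_2=0$ if $m=1$, since the corresponding quantizer is then unused. Let

$$\alpha=\frac{2(1+\sigma_1)\sigma_2}{m\Lambda},\qquad\beta=\frac{2\sigma_1[m^2+\sigma_2(m-1)]}{N\Lambda}.\tag{12}$$

We use two conditions. The first is

$$(\alpha+\beta)\Lambda\le N-m.\tag{13}$$

The second is that, for all $z\in[0,1]$,

$$\big(\alpha z\sqrt{m-1}+\beta\sqrt{N-m}\big)^2+\alpha mz^2+\beta\Big(N+m+\frac{m^2}\Lambda\Big)\le(m-1)z^2+N-m.\tag{14}$$

Let $\rho(\eta)$ be the supremum of $\limsup_{i\to\infty}D_{iN}^{1/i}$ over all systems that satisfy Assumptions 1–3 with the given $\mu,L,\sigma_1,\sigma_2$ and schedule. Our main result identifies when $\rho(\eta)<1$.

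**Theorem 2.** *Consider MTDC-$(N,m)$ under Assumptions 1–3, and suppose that (13) or (14) holds. This is true in each of the following cases:*

1. *$J\ge7$ and $N\ge22$, for all $\sigma_1,\sigma_2$;*
2. *$J=1$ and $N\ge5$, for all $\sigma_2$;*
3. *$J\ge2$, $\sigma_1<1$ and $N\ge6\sigma_2/(1-\sigma_1)$.*

*Then $D_t\to0$ for all such systems if and only if*

$$\eta<\eta^*\triangleq\frac2{L\Lambda}=\frac{2N}{L(N^2+V)}.$$

*For $\eta<\eta^*$, with $\delta=\delta(\Lambda)$ and $\epsilon=\eta L(2-\eta L\Lambda)$,*

$$D_{iN}\le\Big(1+\frac2\epsilon\Big)\Big(1-\frac{\delta}{1+4\delta/\epsilon^2}\Big)^iD_0.\tag{15}$$

*As $\kappa\to\infty$ with $N,m,\sigma_1,\sigma_2$ fixed,*

$$\inf_{\eta>0}\rho(\eta)=1-\frac{(4+o(1))N}{\kappa\Lambda}.\tag{16}$$

*For every periodic schedule, whether or not (13) or (14) holds, $\bar\Lambda\le4\Lambda$.*

The proof is in Appendix B.

**Remark 4.** By (16), optimally tuned MTDC asymptotically needs $(1+o(1))\kappa(N+V/N)/4$ iterations per factor $\mathrm e$ of error reduction in the worst case. Staleness and quantization thus enter as an exact sum. For single-level coding, the threshold is $2/[L(N+\sigma_2(1-1/N))]$.

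The two theorems allow the worst failures that the schedule permits. If the ages are known to be smaller, the frame length can be dropped from the bound.

**Proposition 1.** *Let Assumptions 1–3 hold. Suppose that $a_k^{(t)}\le n-1$ for all $k,t$, and that $t-r_t\le n$ for all $t\in\mathcal T_1$. If $\eta\le1/[L(3n+2\omega_n)]$, then $D_t\le(1-\eta\mu/2)^tD_0$ for all $t\ge0$.*

The proof is in Appendix C. The analysis in [1] bounds both the ages and $t-r_t$ by $a_{\lim}\ge1$, so we may take $n=a_{\lim}+1$. Then $3n+2\omega_n\le10\hat\sigma a_{\lim}$, and every step size in (4) is covered. Hence both the floor and the divisor $3a_{\lim}+1$ can be removed from that theorem.

## IV. Numerical Examples

We evaluate the formulas for strongly convex losses, using the coding parameters of the MNIST experiment in [1], where $d=21840$. The $\nu$-level random quantizer [12] gives coordinate $j$ the variance $p_j(1-p_j)\|\boldsymbol v\|^2/\nu^2$, with $p_j\le\nu|v_j|/\|\boldsymbol v\|$. It therefore satisfies (3) with $\sigma=\min\{d/(4\nu^2),\sqrt d/\nu\}$.

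For MTDC-$(10,5)$ with $\nu_1=127$ and $\nu_2=7$, we may take $\sigma_1=0.34$ and $\sigma_2=21.2$. Then $\Lambda\approx30.69$, $\alpha\approx0.370$ and $\beta\approx0.243$. The right side of (14) exceeds the left side by at least $1.6z^2-0.81z+0.85>0$. Theorem 2 therefore gives $\eta^*\approx0.065/L$. With $a_{\lim}=9$ and $\zeta=0$, condition (4) allows less than $1.6\cdot10^{-5}/(\kappa L)$, which is smaller by a factor of more than $4000\kappa$.

For single-level coding with $N=10$ and $\nu_2=15$, we may take $\sigma_2=9.9$. Then $\eta^*\approx0.106/L$, while the condition in [8] with $\tau=9$ allows about $0.034/(\kappa L)$.

## V. Conclusions and Future Work

FL with MTDC converges linearly to the exact minimizer. For a broad class of periodic schedules, it does so in the worst case precisely for the step sizes that tolerate the loss of all differential updates. For the remaining periodic schedules, we have shown only that the threshold lies in $[\eta^*/4,\eta^*]$. Like the analysis in [1], ours assumes lossless full-model broadcasts, full participation and one exact local step. Relaxing these assumptions, and finding the threshold for given failure probabilities, are open problems.

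## Appendix

Dividing the losses by $L$ and multiplying $\eta$ by $L$ leaves the iterates unchanged, so we take $L=1$. We use the following notation.

- For random vectors, $\langle v,v'\rangle=\mathbb E[v^Tv']$ and $|v|^2=\langle v,v\rangle$.
- $x_t=\tilde{\boldsymbol\theta}(t)-\boldsymbol\theta^*$, so that $D_t=|x_t|^2$, and $s_k(t)=t-a_k^{(t)}$.
- $f_k(x)=F_k(\boldsymbol\theta^*+x)-F_k(\boldsymbol\theta^*)-\nabla F_k(\boldsymbol\theta^*)^Tx$ and $f=\sum_kw_kf_k$.
- $g_{k,t}=\nabla f_k(x_{s_k(t)})$, $g_t=\sum_kw_kg_{k,t}$, $\gamma_t=|g_t|$ and $u_t=\gamma_t^2$.
- $X_t=\sum_kw_k|x_{s_k(t)}|^2$, $A_t=\sum_kw_k\langle g_{k,t},x_{s_k(t)}\rangle$ and $B_t=\sum_kw_k|g_{k,t}|^2$.
- $P_t=u_t+2\sum_kw_k\sum_{r=s_k(t)}^{t-1}\langle g_{k,t},g_r\rangle$.

Let $\mathcal F_t$ be generated by the quantizer randomness up to time $t$. Since $\sum_kw_k\nabla F_k(\boldsymbol\theta^*)=0$, equations (1) and (2) become

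$$x_{t+1}=x_t-\eta g_t+\xi_t,\qquad\mathbb E[\xi_t\mid\mathcal F_t]=0,\tag{17}$$

where $\xi_t$ is the quantization error at time $t+1$. By induction, all these vectors are square integrable.

The function $H_k(x)=\frac12\|x\|^2-f_k(x)$ is convex and $1$-smooth. For a holding interval $I=[s,s')$ of device $k$, put

$$R_{k,I}=2\,\mathbb E[H_k(x_{s'})-H_k(x_s)]-2\langle\nabla H_k(x_s),x_{s'}-x_s\rangle\ge0.$$

This is the slack in the smoothness inequality for $f_k$. Keeping track of such slack is a standard device in performance estimation [14]. We write $R_k[s,s')$ for the sum of $R_{k,I}$ over the holding intervals contained in $[s,s')$, and $R_k=R_k[0,N)$. The supporting lemmas are proved in Appendix D.

### A. Proof of Theorem 1

*1) Contraction over a frame.* Since $\eta N<2$, Lemmas 1 and 3 give

$$D_N\le D_0-2\eta\sum_{t<N}A_t+\eta^2\sum_{t<N}(P_t+c_tu_t).\tag{18}$$

Let $[s,s')$ be the holding interval of device $k$ that contains $t$, and put $\ell_{k,t}=N-s'$. The vector $g_{k,t}$ is constant on this interval, which has $s'-t-1$ times after $t$. Exchanging the order of summation therefore gives

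$$\sum_{t<N}(P_t+c_tu_t)=\sum_{t<N}\langle v_t,g_t\rangle,\qquad v_t=\sum_kw_k(n_t-2\ell_{k,t})g_{k,t}.$$

By Jensen's inequality,

$$\langle v_t,g_t\rangle\le\frac{|v_t+n_tg_t|^2}{4n_t}\le\sum_kw_k\frac{(n_t-\ell_{k,t})^2}{n_t}|g_{k,t}|^2.$$

Sum this over each holding interval, on which $|g_{k,t}|$ is constant, and apply (7). The result is $\sum_t(P_t+c_tu_t)\le\bar\Lambda\sum_tB_t$. Now (10) follows from (18) and Lemma 4.

*2) Bound within a frame.* If $\eta\Lambda\le2$, then $\eta N\le2$ and

$$\eta^2V\le\frac{4N^2V}{(N^2+V)^2}\le1.\tag{19}$$

Lemmas 1 and 3, together with (26), give

$$D_t\le D_0-\eta(2-\eta N)\sum_{r<t}B_r+\eta^2\sum_{r<t}c_ru_r\le D_0+\eta^2\sum_{r<t}c_r\max_{s\le r}D_s.$$

By induction, $D_t\le D_0\prod_{r<t}(1+\eta^2c_r)$. By (19), this is at most $3D_0$.

*3) Converse.* Here $g_t=\lambda x_0$ for all $t<N$, so $x_N=(1-N\eta\lambda)x_0+\sum_t\xi_t$ is a sum of orthogonal terms. Each of the $N-J$ second-level errors has mean square $\sigma_2\eta^2\lambda^2D_0$. At the end of block $j<J$, the input of $Q_1$ is $-m_j\eta\lambda x_0$ plus $m_j-1$ such errors. The resulting error has mean square $\sigma_1[m_j^2+\sigma_2(m_j-1)]\eta^2\lambda^2D_0$. Hence $D_N=[(1-N\eta\lambda)^2+V\eta^2\lambda^2]D_0$, which is (11). ∎

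### B. Proof of Theorem 2

Necessity of $\eta<\eta^*$ follows from Theorem 1(b). Sufficiency will follow from (15) and the bound within a frame. Assume $\eta\Lambda<2$, and put $\bar c=V/N$.

*1) Decomposition of the noise weights.* Let $\tilde\sigma_j=(1+\sigma_1)\sigma_2$ for $j<J$ and $\tilde\sigma_J=\sigma_2$, so that $\tilde\sigma_j/m\le\alpha\Lambda/2$. For all real $y_0,\dots,y_{N-1}$,

$$\sum_{t<N}(c_t-\bar c)y_t=\sum_{j=1}^J\frac{\tilde\sigma_j}m\sum_{t=(j-1)m}^{jm-1}(y_t-y_{jm-1})+\frac{\beta\Lambda}{2m}\sum_{t<N-m}\ \sum_{t'=N-m}^{N-1}(y_t-y_{t'}).\tag{20}$$

Indeed, the coefficient of $y_t$ in the first term is $c_t$ minus its block average. In the second term it is the block average minus $\bar c$, because the average of each block $j<J$ exceeds that of the last block by $J\beta\Lambda/2$.

Taking $y$ to be a unit vector gives $c_t-\bar c\le(\alpha+\beta)\Lambda/2$. Taking $y$ to be the indicator of $[s,N)$ gives $\sum_{t\ge s}(c_t-\bar c)\le0$.

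*2) If (13) holds.* Consider the middle bound in (8). On an interval with $s'=N$, the average weight is at most $\bar c$. Any other interval in $\mathcal H$ has length at most $m$, so

$$s+\frac{N-s'}2\ge\frac{N-m}2\ge\max_tc_t-\bar c.$$

Thus $\bar\Lambda=\Lambda$, and (10) implies (15).

*3) If (14) holds: descent of the loss.* On a holding interval $I=[s,s')$ of device $k$, the definition of $R_{k,I}$ and (17) give

$$2\,\mathbb E[f_k(x_{s'})-f_k(x_s)]=-2\eta\sum_{t\in I}\langle g_{k,t},g_t\rangle+|x_{s'}-x_s|^2-R_{k,I}.$$

Call a holding interval *early* if it is not the device's last one in the frame. Early intervals have length at most $m$. Let $U_k$ be the sum of $u_t$ over the early intervals of device $k$, and let $U_k'\le U_k$ be the sum over those of length one.

Apply Lemma 2(a), sum over intervals and devices, and use Lemma 3. Writing each length as $N-(N-s'+s)$, we obtain

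$$\begin{aligned}2\,\mathbb E[f(x_N)-f(x_0)]\le{}&-\epsilon\sum_{t<N}u_t+\eta^2\sum_{t<N}(c_t-\bar c)u_t\\&-\sum_kw_k\big\{R_k+\eta^2[(m-1)U_k'+(N-m)U_k]\big\}.\end{aligned}\tag{21}$$

We show that the last term absorbs the second. By (20), Lemma 5 and $\eta\Lambda\le2$,

$$\eta^2\sum_{t<N}(c_t-\bar c)u_t\le\eta\sum_kw_k(\alpha S_k'+\beta S_k''),\tag{22}$$

where, with $\phi_k\ge0$ as in Lemma 5,

$$S_k'=\sum_{j=1}^J\sum_{t=(j-1)m}^{jm-1}\phi_k(t,jm-1),\qquad S_k''=\frac1m\sum_{t<N-m}\ \sum_{t'=N-m}^{N-1}\phi_k(t,t').$$

To bound $S_k'$, fix a block, and put $b=(j-1)m$ and $s'=s_k(jm-1)$. If $s'\le b$, the block contributes zero. Otherwise $b+1,\dots,s'$ lie in $\mathcal T_2$, so the device has age zero at all of $b,\dots,s'$. Only the times in $[b,s')$ contribute. There are at most $m-1$ of them, and each is an early interval of length one. With $U=\sum_{t=b}^{s'-1}u_t$, the block contributes at most

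$$2\sqrt{R_k[b,s')}\sum_{t=b}^{s'-1}\gamma_t+2\eta\sum_{b\le t\le r<s'}\gamma_t\gamma_r\le2\sqrt{(m-1)UR_k[b,s')}+\eta mU.$$

The Cauchy–Schwarz inequality over the blocks then gives

$$S_k'\le2\sqrt{(m-1)U_k'R_k}+\eta mU_k'.$$

To bound $S_k''$, put $\bar s=s_k(N-1)$ and $G_I=\sum_{t\in I}\gamma_t$. Only times $t<\min(\bar s,N-m)$ contribute. With sums over the early intervals $I$, we have $\sum_IG_I^2\le mU_k$. Hence

$$2\sum_{t<\bar s}\gamma_t\sum_{r=s_k(t)}^{\bar s-1}\gamma_r=\Big(\sum_IG_I\Big)^2+\sum_IG_I^2\le(N+m)U_k,$$

$$\sum_{t<\bar s}\Big(\sum_{r=s_k(t)}^{t-1}\gamma_r\Big)^2\le m\sum_IG_I^2\le m^2U_k.$$

Since $\eta/2\le1/\Lambda$, it follows that

$$S_k''\le2\sqrt{(N-m)U_kR_k}+\eta(N+m+m^2/\Lambda)U_k.$$

Write $U_k'=z^2U_k$ with $z\in[0,1]$, and apply $2y\sqrt{R_k}\le R_k+y^2$ to the sum of the two square-root terms. Then $\eta(\alpha S_k'+\beta S_k'')$ is at most $R_k$ plus $\eta^2U_k$ times the left side of (14). Combining (14), (21) and (22) yields

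$$\mathbb Ef(x_N)\le\mathbb Ef(x_0)-\frac\epsilon2\sum_{t<N}u_t.\tag{23}$$

*4) If (14) holds: the rate.* By Lemma 1 and (26), $\sum_t(P_t+\bar cu_t)\le\Lambda\sum_tB_t$. By (19), $\eta^2(c_t-\bar c)\le1$. So (18) and Lemma 4 give

$$D_N\le(1-\delta)D_0+\sum_{t<N}u_t.$$

Let $W_t=D_t+4\,\mathbb Ef(x_t)/\epsilon$. With (23), this implies $W_N\le W_0-\delta D_0-u_0$.

All ages are zero at time $0$, so $g_0=\nabla f(x_0)$, and convexity gives $\mathbb Ef(x_0)\le\sqrt{D_0u_0}$. For $\delta'=\delta/(1+4\delta/\epsilon^2)$, we therefore have

$$\delta'W_0\le\big(\delta'+4\delta'^2/\epsilon^2\big)D_0+u_0\le\delta D_0+u_0.$$

Hence $W_N\le(1-\delta')W_0$. Iterating over frames and using $D_t\le W_t\le(1+2/\epsilon)D_t$ proves (15).

*5) The optimal rate.* For $\eta\ge\eta^*$, (11) gives $\rho(\eta)\ge1$. For $\eta<\eta^*$, (11) with $\lambda=\mu=1/\kappa$ gives

$$\rho(\eta)\ge1-2N\eta/\kappa\ge1-4N/(\kappa\Lambda).$$

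Conversely, fix $\eta<2/\Lambda$ and let $\kappa\to\infty$. Then $\epsilon$ is fixed, and both $\kappa\delta$ and $\kappa\delta'$ tend to $2N\eta$. Since $\rho(\eta)\le1-\delta'$, letting $\eta$ approach $2/\Lambda$ proves (16).

*6) The three cases and the factor four.* If $m=1$, then $\alpha=0$. For $J\ge2$, we have $N\Lambda\ge V\ge(J-1)[(1+\sigma_1)\sigma_2(m-1)+\sigma_1m^2]$. Thus

$$\alpha\le\frac{2J}{(J-1)(m-1)}\quad(m\ge2),\qquad\beta\le\frac2{J-1}.\tag{24}$$

In case 1, use (24) and $\Lambda\ge N$. For $m\ge2$, the left side of (14) is at most $m\Psi(J,m)$, where

$$\Psi(J,m)=\Big(\frac{2J}{(J-1)\sqrt{m(m-1)}}+\frac2{\sqrt{J-1}}\Big)^2+\frac{2J}{(J-1)(m-1)}+\frac{2(J+1+1/J)}{J-1}.$$

It suffices to have $\Psi(J,m)\le J-1$. The function $\Psi$ decreases in both arguments, and

$$\Psi(7,4)<5.8,\qquad\Psi(8,3)<6.7,\qquad\Psi(11,2)<9.5.$$

These values cover all $m\ge2$ with $J\ge7$ and $N\ge22$. For $m=1$, the left side of (14) is at most $[4+2(J+1+1/J)]/(J-1)<4$, which is also sufficient.

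In case 2, $\beta=0$ and $\alpha\le2/(N-1)$. Condition (14) then follows from $4+2N\le(N-1)^2$, which holds for $N\ge5$.

In case 3, either $m\ge2$ or $\sigma_2=0$. Together with $J\ge2$, this gives

$$(\alpha+\beta)\Lambda\le(1+2\sigma_1)\sigma_2+\sigma_1m\le3\sigma_2+\sigma_1(N-m).$$

Since $N-m\ge N/2\ge3\sigma_2/(1-\sigma_1)$, condition (13) holds.

Finally, the bounds above give $\alpha\le4$ and $\beta\le2$ for every periodic schedule. By step 1, $c_t\le\bar c+3\Lambda$, and (8) yields $\bar\Lambda\le4\Lambda$. ∎

### C. Proof of Proposition 1

We use a geometrically weighted sum, as is usual for delayed recursions [6]. Put $\vartheta=\eta\mu/2$ and $q=1/(1-\vartheta)$. Then $n\vartheta\le1/6$ and $q^n\le6/5$. Let $\sum_r'$ denote summation over $\max(0,t-n+1)\le r<t$. We have $P_t\le nB_t+\sum_r'B_r$. By (26) and Lemma 2(a),

$$D_t\le2X_t+2\sum_kw_k|x_t-x_{s_k(t)}|^2\le\frac{2A_t}\mu+2\sum\nolimits_r'\big(\eta^2nB_r+|\xi_r|^2\big).$$

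Lemma 1 now gives

$$D_{t+1}-(1-\vartheta)D_t\le-\eta A_t+\eta^2nB_t+|\xi_t|^2+\sum\nolimits_r'\Big(\tfrac43\eta^2B_r+2\vartheta|\xi_r|^2\Big).$$

Multiplying by $q^{t+1}$ and summing over $t<T$, we obtain

$$q^TD_T-D_0\le\sum_{t<T}q^{t+1}\Big(-\eta A_t+\tfrac{13}5n\eta^2B_t+\tfrac75|\xi_t|^2\Big).$$

Apply Lemma 3 to every block in $[0,T)$ that ends with a first-level update. On such a block, $c_t\le\omega_n$, and the weights $q^{t+1}$ differ by a factor of at most $6/5$. At all other times, $|\xi_t|^2\le\sigma_2\eta^2B_t$. Hence

$$\sum_{t<T}q^{t+1}|\xi_t|^2\le\tfrac65\omega_n\eta^2\sum_{t<T}q^{t+1}B_t.$$

Since $B_t\le A_t$ and $\eta(\frac{13}5n+\frac{42}{25}\omega_n)\le1$, we conclude that $q^TD_T\le D_0$. ∎

### D. Useful Inequalities and Lemmas

A convex $1$-smooth function $h$ satisfies [13, Th. 2.1.5]

$$\|\nabla h(x)-\nabla h(y)\|^2\le2\big[h(y)-h(x)-\nabla h(x)^T(y-x)\big].\tag{25}$$

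Adding the same inequality with $x$ and $y$ exchanged gives cocoercivity: $\|\Delta\|^2\le\Delta^T(x-y)$, where $\Delta=\nabla h(x)-\nabla h(y)$. If $h$ is also $\mu$-strongly convex, then $\|\Delta\|^2+\mu\|x-y\|^2\le(1+\mu)\Delta^T(x-y)$ [13, Th. 2.1.12]. Since $\nabla f_k(0)=0$, these facts, Assumption 1 and Jensen's inequality give

$$u_t\le B_t\le A_t\le X_t,\qquad\mu X_t\le A_t,\qquad B_t+\mu X_t\le(1+\mu)A_t.\tag{26}$$

**Lemma 1.** *At every time $t$,*

$$D_{t+1}=D_t-2\eta A_t+\eta^2P_t+|\xi_t|^2.$$

*Within a frame, $\sum_{t<s}|P_t|\le s\sum_{t<s}B_t$ for every $s\le N$.*

*Proof.* By (17), $D_{t+1}=D_t-2\eta\sum_kw_k\langle g_{k,t},x_t\rangle+\eta^2u_t+|\xi_t|^2$. Substitute

$$x_t=x_{s_k(t)}+\sum_{r=s_k(t)}^{t-1}(\xi_r-\eta g_r).$$

The errors $\xi_r$ drop out because $g_{k,t}$ is $\mathcal F_{s_k(t)}$-measurable. This proves the identity. Next, $|P_t|\le B_t+2\sqrt{B_t}\sum_{r<t}\sqrt{B_r}$. The sum of these bounds over $t<s$ is $(\sum_{t<s}\sqrt{B_t})^2\le s\sum_{t<s}B_t$. ∎

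The next lemma shows that the reaction of the devices to the quantization errors does not amplify those errors.

**Lemma 2.** *Let $s\le t$.*

*(a) If $\eta(t-s)\le2$, then*

$$|x_t-x_s|^2\le\eta^2(t-s)\sum_{r=s}^{t-1}u_r+\sum_{r=s}^{t-1}|\xi_r|^2.$$

*(b) For every $\eta$,*

$$\Big\langle g_t,\sum_{r=s}^{t-1}\xi_r\Big\rangle\ge-\frac{\eta^2}4\Big(\sum_{r=s}^{t-1}\gamma_r\Big)^2.$$

*Proof.* Write $\hat v=v-\mathbb E[v\mid\mathcal F_s]$. Then $\hat x_s=0$ and $\hat x_{r+1}=\hat x_r-\eta\hat g_r+\xi_r$ for $r\ge s$. Also, $\hat g_{k,r}=0$ when $s_k(r)\le s$. Apply cocoercivity to two copies of $x_{s_k(r)}$ that are conditionally independent given $\mathcal F_s$, and take expectations. This gives

$$\langle\hat g_{k,r},\hat x_{s_k(r)}\rangle\ge|\hat g_{k,r}|^2.\tag{27}$$

The computation in Lemma 1 applies to the centered vectors, starting from time $s$. With (27), it yields

$$|\hat x_t|^2\le\sum_{r=s}^{t-1}|\xi_r|^2-\eta\big(2-\eta(t-s)\big)\sum_{r=s}^{t-1}\sum_kw_k|\hat g_{k,r}|^2\le\sum_{r=s}^{t-1}|\xi_r|^2.$$

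The vector $x_t-x_s$ is the orthogonal sum of $\hat x_t$ and $-\eta\sum_{r=s}^{t-1}\mathbb E[g_r\mid\mathcal F_s]$. Jensen's inequality now proves (a).

For (b), a device with $s_k(t)\le s$ contributes zero. For any other device, (27) gives

$$\Big\langle g_{k,t},\sum_{r=s}^{t-1}\xi_r\Big\rangle=\Big\langle\hat g_{k,t},\ \hat x_{s_k(t)}+\eta\sum_{r=s}^{s_k(t)-1}\hat g_r\Big\rangle\ge|\hat g_{k,t}|^2-\eta|\hat g_{k,t}|\sum_{r=s}^{t-1}\gamma_r.$$

Minimize over $|\hat g_{k,t}|$ and average over $k$. ∎

**Lemma 3.** *If $\eta m_j\le2$, then $\sum_{t\in I}|\xi_t|^2\le\eta^2\sum_{t\in I}c_tu_t$ for every initial segment $I$ of block $j$, including the whole block.*

*Proof.* If $t+1\in\mathcal T_2$, the quantizer input is $-\eta g_t$, so $|\xi_t|^2\le\sigma_2\eta^2u_t$. If $t+1\in\mathcal T_0$, then $\xi_t=0$. It remains to treat a whole block $[s,s')$ with $s'\in\mathcal T_1$.

The input of $Q_1$ is $x_{s'}-x_s-\xi_{s'-1}$, which is orthogonal to $\xi_{s'-1}$. By (3) and Lemma 2(a),

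$$|\xi_{s'-1}|^2\le\sigma_1\big(|x_{s'}-x_s|^2-|\xi_{s'-1}|^2\big)\le\sigma_1\Big(\eta^2m_j\sum_{t=s}^{s'-1}u_t+\sum_{t=s}^{s'-2}|\xi_t|^2\Big).$$

Adding the second-level errors gives the weights in (5). ∎

**Lemma 4.** *If $0<\eta\Gamma<2$, then $\sum_{t<N}(2\eta A_t-\eta^2\Gamma B_t)\ge\delta(\Gamma)D_0$.*

*Proof.* Let $X,A,B$ be the averages of $X_t,A_t,B_t$ over $t<N$. Lemma 1 gives $D_s\ge D_0-2N\eta A-N^2\eta^2B$ for all $s\le N$. Since $X$ is a convex combination of these $D_s$,

$$D_0\le X+2N\eta A+N^2\eta^2B.\tag{28}$$

By (9), the concave quadratic

$$p(\lambda)=N\eta\lambda(2-\eta\lambda\Gamma)-\delta(\Gamma)(1+N\eta\lambda)^2$$

is nonnegative at $\mu$ and at $1$. If $\mu<1$, it is therefore a nonnegative combination of $(\lambda-\mu)(1-\lambda)$, $\lambda-\mu$ and $1-\lambda$. Replace the monomials $(1,\lambda,\lambda^2)$ by $(X,A,B)$. Each of the three polynomials becomes nonnegative by (26), so

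$$2N\eta A-N\eta^2\Gamma B\ge\delta(\Gamma)\big(X+2N\eta A+N^2\eta^2B\big).$$

If $\mu=1$, then $X=A=B$, and the same inequality follows from $p(1)\ge0$. Now apply (28). ∎

The last lemma limits how fast the aggregated gradient can shrink.

**Lemma 5.** *For $0\le t\le t'<N$, we have $u_t-u_{t'}\le\sum_kw_k\phi_k(t,t')$. Here, with $s=s_k(t)$ and $s'=s_k(t')$, we set $\phi_k(t,t')=0$ if $s=s'$, and otherwise*

$$\phi_k(t,t')=2\gamma_t\Big(\sqrt{R_k[s,s')}+\eta\sum_{r=s}^{s'-1}\gamma_r\Big)+\frac{\eta^2}2\Big(\sum_{r=s}^{t-1}\gamma_r\Big)^2.$$

*Proof.* By convexity of the squared norm, $u_t-u_{t'}\le2\sum_kw_k\langle g_t,g_{k,t}-g_{k,t'}\rangle$. Devices with $s=s'$ contribute zero. Fix a device with $s<s'$, so that $s\le t<s'$. Let $s=t_0<\dots<t_p=s'$ be its times of age zero in $[s,s']$. Put $R=R_k[s,s')$ and

$$q_i=\nabla H_k(x_{t_i}),\qquad v_i=\eta\sum_{r=t_i}^{t_{i+1}-1}g_r,\qquad y_i=q_p-q_i+\sum_{j\ge i}v_j,$$

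where sums over $j$ end at $p-1$. By (17) and $\nabla H_k(x)=x-\nabla f_k(x)$,

$$g_{k,t}-g_{k,t'}=y_0-\sum_{r=s}^{s'-1}\xi_r.\tag{29}$$

We claim that $|y_i|\le E_i\triangleq\sqrt R+\sum_{j\ge i}|v_j|$. Apply (25) to $H_k$ at $x_{t_i}$ and $x_{t_p}$, and split the right side over the holding intervals. Since $q_j-q_i$ is $\mathcal F_{t_j}$-measurable for $j\ge i$,

$$|q_p-q_i|^2\le R+2\sum_{j\ge i}\langle q_j-q_i,x_{t_{j+1}}-x_{t_j}\rangle=R-2\sum_{j\ge i}\langle q_j-q_i,v_j\rangle.$$

Expanding $|y_i|^2$ then gives

$$|y_i|^2\le R+2\sum_{j\ge i}\langle q_p-q_j,v_j\rangle+\Big|\sum_{j\ge i}v_j\Big|^2=R+\sum_{j\ge i}\big(2\langle y_j,v_j\rangle-|v_j|^2\big).$$

Suppose that the claim holds for all $j>i$. Move the term $j=i$ to the left, and use $2E_j|v_j|-|v_j|^2=E_j^2-E_{j+1}^2$ with $E_p=\sqrt R$. This gives $|y_i-v_i|^2\le E_{i+1}^2$, and hence $|y_i|\le E_i$. The claim follows by backward induction.

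In particular, $|y_0|\le\sqrt R+\eta\sum_{r=s}^{s'-1}\gamma_r$. In (29), the errors with $r\ge t$ are orthogonal to $g_t$, and Lemma 2(b) handles those with $r<t$. Therefore $2\langle g_t,g_{k,t}-g_{k,t'}\rangle\le\phi_k(t,t')$. ∎
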